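# The Noise Threshold of Geodesically Convex Optimization on Positively Curved Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much error in function values bandit optimization can tolerate beyond Hadamard manifolds. The domain is a geodesic ball of radius $R$ whose diameter is below the convexity radius. The loss is $L$-Lipschitz and geodesically convex, and its values carry a fixed, bounded perturbation. On a $d$-dimensional sphere of curvature $K$, for $\epsilon\le10^{-3}LR$ and a budget of $N$ queries between a polynomial and $e^{d/64}$, the largest error compatible with accuracy $\epsilon$ is, up to universal constants,
$$\epsilon\,\frac{\log N}{d}+\frac{\epsilon^2}{LR_K}\sqrt{\frac{\log N}{d}},\qquad R_K=\frac{R}{\sqrt{1+KR^2\log(LR/\epsilon)}}.$$
Under variable nonnegative curvature, the threshold lies between the values of this expression at the two curvature bounds. In high dimension, positive curvature therefore beats the Euclidean threshold by a factor that diverges as $\epsilon\to0$. The impossibility result forces linear regret on every decentralized two-point algorithm, and it is matched for time-invariant losses. The gain comes from a flatness estimate for convex functions with a sharp exponent. The same estimate shows that $o(\epsilon^{-2})$ exact first-order queries suffice under a positive lower curvature bound, in every dimension. The rate obtained is optimal for deterministic methods on high-dimensional spheres.

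## I. Introduction

Two-point feedback lets a learner replace gradients by differences of function values. Sahinoglu and Shahrampour [1] showed that a network of such learners attains $O(\sqrt T)$ regret on manifolds that may have positive curvature. Their analysis pays $O(L\delta)$ per round for smoothing at radius $\delta$, and makes this cost negligible by taking $\delta=O(1/T)$. That choice relies on exact values, since any evaluation error is divided by $\delta$. They close by asking for lower bounds that identify the true role of curvature.

In this paper, we determine how far the assumption of exact values can be relaxed on positively curved balls. In [1], positive curvature is a source of additional error terms. We show that for a fixed loss it is an advantage: at accuracy $\epsilon$, a ball of radius $R$ and curvature $K$ behaves like a Euclidean ball of the *effective radius*
$$R_K(\epsilon):=\frac{R}{\sqrt{1+KR^2\log(LR/\epsilon)}}.\tag{1}$$
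For $K>0$ this radius tends to zero with $\epsilon$, so curvature changes the rate itself. There are two difficulties.

*(i) Geometric Challenge:* Euclidean hard instances contain a long, almost level valley with steep walls. Triangle comparison changes distances only by constant factors and does not rule out such valleys. We need an estimate that accumulates the effect of curvature over all scales, and hard functions that attain it.

*(ii) Bandit Challenge:* The published Euclidean bounds on the noise threshold leave a gap of $\sqrt{\log N}$ in the relevant regime [11]. This is at least as large as the effect we want to detect, so our algorithm cannot lose any logarithm.

Our contributions, all for balls satisfying Assumption II.1, are the following.

- If the curvature is at least $K>0$ and a Lipschitz convex function is nonpositive on an interior geodesic of length $l$, then it is $O(r^p)$ at distance $r$ from the midpoint for every $p<(1-Kl^2/\pi^2)^{-1}$. This critical exponent is sharp (Theorem III.1).
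- With exact values and subgradients, $O(L^2R_{K_{\min}}^2/\epsilon^2)$ queries suffice in every dimension. No deterministic method does better on high-dimensional spheres (Theorem IV.1).
- We determine the noise threshold up to universal constants on spheres, and up to a factor $O(\sqrt{K_{\max}/K_{\min}})$ on positively curved manifolds, for budgets between a polynomial and $e^{d/64}$ (Theorems V.1 and V.3).
- Above this threshold, every algorithm in the two-point protocol of [1] has regret at least $\epsilon T$. Below it, regret $2\epsilon T$ is attainable for time-invariant losses (Corollary V.4).

**Table I.** Optimization of a fixed loss. The gradient rows concern high dimension, and $\zeta\ge1$ is the usual negative-curvature factor. $\Phi_K$ is defined in (4).

| Reference | Manifold | Feedback | Result |
|---|---|---|---|
| [4] | Euclidean | Gradient | $\Theta(L^2R^2/\epsilon^2)$ queries |
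| [5], [7] | Hyperbolic | Gradient | $\Theta(\zeta L^2R^2/\epsilon^2)$ queries |
| **This work** | Sphere | Gradient | $\Theta(L^2R_K^2/\epsilon^2)$ deterministic queries |
| [9]–[11] | Euclidean | Inexact values | Threshold $\Phi_0$, up to logarithms |
| **This work** | Sphere | Inexact values | Threshold $\Theta(\Phi_K)$ |

### A. Literature Review

**Riemannian Online Optimization:** Wang et al. [2] analyzed centralized gradient and bandit methods. Decentralized methods were developed for Hadamard manifolds in [3] and for bounded curvature in [1]. These guarantees assume exact feedback.

**Riemannian Query Complexity:** Under nonnegative curvature, the standard analysis of subgradient descent gives the Euclidean bound $O(L^2R^2/\epsilon^2)$ [5]. Negative curvature provably makes optimization harder [6], and Criscitiello [7] obtained the tight bound on hyperbolic space. We know of no earlier dimension-free $o(\epsilon^{-2})$ bound for general Lipschitz convex losses on positively curved balls.

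**Approximately Convex Optimization:** In Euclidean space, Singer and Vondrák [8] proved lower bounds for erroneous oracles, and Belloni et al. [9] tolerated errors of order $\epsilon/d$. Li and Risteski [10] found the threshold up to logarithms. The closest result to ours is that of Pasechnyuk-Vilensky et al. [11], who bound the Euclidean threshold by $O(\Phi_0)$. We adopt from [10], [11] the idea of hiding a descending branch behind a function that looks radial.

**Techniques:** Theorem III.1 is a quantitative relative of the rigidity of convex sets under nonnegative curvature [12]. It is proved by a maximum principle with doubled variables, as in [13]. Restoring convexity by a power and a weight is in the spirit of Kendall [14]. Our sampling lemma combines the vector-field certificates of [15] with the averaged entropy dissipation of [16].

## II. Preliminaries

### A. Background on Riemannian Optimization

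Let $\mathcal M$ be a complete Riemannian manifold of dimension $d\ge2$ and injectivity radius $r_{\rm inj}$. We write $\mathrm{dist}$, $\mathrm{Exp}$ and $\mathrm{Log}$ for its distance, exponential and logarithm, and $B(x,r)$ for a closed ball. A function is g-convex if it is convex along geodesics. A subgradient $g$ of such a function at $x$ satisfies $f(y)\ge f(x)+\langle g,\mathrm{Log}_xy\rangle$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### B. Problem Formulation

The domain is $\mathcal X=B(o,R)$. We write $|x|=\mathrm{dist}(o,x)$ and $f^*=\min_{\mathcal X}f$. A point is $\epsilon$-optimal if $f(x)\le f^*+\epsilon$. All queries lie in $\mathcal X$.

**Inexact Values:** As in [9]–[11], a *$\lambda$-oracle* for $f$ is a fixed Borel function $\tilde f$ with $\sup|\tilde f-f|\le\lambda$. The *noise threshold* $\lambda^*(\epsilon,N)$ is the supremum of those $\lambda$ for which some randomized algorithm with $N$ queries returns an $\epsilon$-optimal point with probability at least $2/3$, for every loss and every $\lambda$-oracle.

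**Network Model and Regret:** In the protocol of [1], $n$ agents form a connected graph. In round $t$, agent $i$ evaluates its loss $f_{i,t}$ at $x_{i,t,1}$ and $x_{i,t,2}$, and then communicates with its neighbors. Here the evaluations come from $\lambda$-oracles, and messages are unrestricted. With $f_t=\frac1n\sum_if_{i,t}$,
$$\mathrm{Reg}_T=\frac1n\sum_{i,t}\frac{f_t(x_{i,t,1})+f_t(x_{i,t,2})}2-\min_{x\in\mathcal X}\sum_tf_t(x).$$

### C. Technical Assumptions

The following assumptions hold throughout. They specialize those of [1] to balls and nonnegative curvature.

**Assumption II.1.** The sectional curvatures lie in $[K_{\min},K_{\max}]$ with $K_{\min}\ge0$, and $2R<\frac12\min\{r_{\rm inj},\pi/\sqrt{K_{\max}}\}$.

**Assumption II.2.** Every loss is g-convex and $L$-Lipschitz on $\mathcal X$. The target accuracy satisfies $0<\epsilon\le10^{-3}LR$.

We use the following standard comparison facts.

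**Lemma II.3.** *Let $x,y\in\mathcal X$, $r=\mathrm{dist}(x,y)$ and $k=\sqrt{K_{\max}}$.*

*(a) $\mathrm{Exp}_x$ is a diffeomorphism on $\{\|u\|\le4R\}$, and its differential has singular values in $[\frac{\sin k\|u\|}{k\|u\|},1]$. In particular, $\mathrm{dist}(\mathrm{Exp}_xu,y)\le\|u-\mathrm{Log}_xy\|$ there.*

*(b) $\mathcal X$ is g-convex. The Hessian of $\frac12\mathrm{dist}^2(\cdot,y)$ at $x$ has eigenvalues in $[kr\cot kr,1]\subset[0,1]$.*

*(c) Let $x\ne y$ move along geodesics with velocities $X,Y$, whose components normal to $[x,y]$ are $X^\perp,Y^\perp$. Then $r''\ge-k\tan(kr)\|Y^\perp\|^2$. If $X^\perp$ is the parallel transport of $Y^\perp$, then $r''\le-K_{\min}r\|Y^\perp\|^2$.*

*(d) If $|y|\le R'\le R$, projecting $x$ onto $B(o,R')$ does not increase its distance to $y$.*

*(e) If $\|u\|\le R$ and $q=\mathrm{Exp}_xu\in\mathcal X$, then $\|d\mathrm{Exp}_x(u)[\mathrm{Log}_xy]-\mathrm{Log}_qy\|\le2\|u\|$.*

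## III. Flatness of Convex Functions Near a Geodesic

In Euclidean space, the distance to a segment is convex, vanishes on the segment and grows linearly. Positive curvature forbids this combination.

**Theorem III.1 (Flatness).** *Let $K=K_{\min}>0$. Let $\gamma$ be a geodesic of length $l$ and midpoint $y$ whose closed $r_*$-neighborhood lies in the interior of $\mathcal X$. If $p>1$ and*
$$Kl^2\Big(\frac p{p-1}-Kr_*^2\Big)>\pi^2,\tag{2}$$
*then every loss satisfies*
$$f(x)\le\max_\gamma f+Lr_*\Big(\frac{\mathrm{dist}(x,y)}{r_*}\Big)^p\qquad\text{for }x\in B(y,r_*).\tag{3}$$
*For small $r_*$, this covers every $1<p<p_*:=(1-Kl^2/\pi^2)^{-1}$. On a sphere of curvature $K$, for every $p>p_*$, some Lipschitz g-convex function on $\mathcal X$ vanishes on $\gamma$ and is at least $\mathrm{dist}(\cdot,\gamma)^p$ near $\gamma$.*

Lipschitz continuity alone places a ball of radius about $\varepsilon/L$ inside the $\varepsilon$-sublevel set. By (3), a long sublevel set contains a much larger ball. The next lemma is the form used by both of our algorithms.

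**Lemma III.2 (Large Ball).** *Let $0<\varepsilon\le LR$ and $f(x)\le f^*+\varepsilon$. Define*
$$\rho_j=41\cdot2^jR_{K_{\min}}(\varepsilon),\qquad r_j=8^j\varepsilon/(4L).$$
*There are an integer $j\ge0$ with $r_j\le R/4$ and a point $y$ with $\mathrm{dist}(x,y)\le\rho_j$ such that $B(y,r_j)\subset\mathcal X$ and $f\le f^*+\frac34\varepsilon$ on $B(y,r_j)$.*

## IV. Optimization on Positively Curved Balls: Full Information

In this section, a query returns the exact value and a subgradient of a fixed loss. The index $j$ of Lemma III.2 is unknown, so Algorithm 1 tries all indices. Their costs form a geometric series.

> **Algorithm 1: Restarted Subgradient Method**
>
> Set $\bar x=o$. For $\varepsilon=LR,\ 0.9LR,\ 0.9^2LR,\dots$, while $\varepsilon>\epsilon$:
>
> 1. For each $j\ge0$ with $r_j\le R/4$, let $\Pi$ be the projection onto $B(o,R-r_j)$. Start from $x=\Pi\bar x$ and repeat $\lfloor(\rho_j/r_j)^2\rfloor+1$ times: query $f(x)$ and a subgradient $g$, return $x$ if $g=0$, and set $x\leftarrow\Pi\,\mathrm{Exp}_x(-r_jg/\|g\|)$.
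> 2. Let $\bar x$ be the queried point with the smallest value.
>
> Return $\bar x$.

**Theorem IV.1 (Query Complexity).**

*(a) Algorithm 1 returns an $\epsilon$-optimal point after at most $C\big(LR_{K_{\min}}(\epsilon)/\epsilon\big)^2$ queries.*

*(b) On a sphere of curvature $K$, no deterministic algorithm with $N$ queries guarantees an $\epsilon$-optimal point if $N+1\le\min\{d,(LR_K(\epsilon)/(960\epsilon))^2\}$.*

*Remark IV.2.* For fixed $L,R$ and $K>0$, the optimal dimension-free deterministic error on spheres is therefore of order $1/\sqrt{N\log N}$. The Euclidean lower bound $1/\sqrt N$ of [4] fails there. This concerns a fixed loss. For time-varying losses, the order $\sqrt T$ in [1] remains optimal: draw each loss at random from the distances to the two ends of a diameter.

## V. Optimization on Positively Curved Balls: Bandit Feedback

We now turn to inexact values. Define
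$$\Phi_K(\epsilon,N):=\epsilon\,\frac{\log N}d+\frac{\epsilon^2}{LR_K(\epsilon)}\sqrt{\frac{\log N}d}.\tag{4}$$

The hard loss has a valley of length about $R_{K_{\max}}(\epsilon)$ in a random direction. Its walls grow with exponent $1+1/\log(LR/\epsilon)$. This is enough to make it convex, while the growth stays linear up to a constant factor at all scales between $\epsilon/L$ and $R$.

**Theorem V.1 (Impossibility).** *If $3\le N\le e^{d/64}$, then $\lambda^*(\epsilon,N)\le C\,\Phi_{K_{\max}}(\epsilon,N)$.*

To match this bound, we replace the uniformly random direction of the two-point estimator by one drawn from a Metropolis chain. The pullback of a loss to a tangent space need not be convex, so we use a guarantee that requires neither convexity nor mixing.

**Lemma V.2 (Escape).** *Let $\Omega$ be a ball of radius one satisfying Assumption II.1, and let $m\ge\max\{1,\log d\}$. Let $E:\Omega\to\mathbb R$ be $e^m$-Lipschitz, and let $\tilde E$ be Borel with $|\tilde E-E|\le m$. With at most $Ce^{15m}$ evaluations of $\tilde E$, one can generate a random point $X\in\Omega$ with the following property. If $U$ is a Borel set and $V$ is a Lipschitz vector field with $\|V\|\le2$ that nowhere points out of $\Omega$ on $\partial\Omega$, and*
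$$\operatorname{div}V-\langle\nabla E,V\rangle\ge\mathbf 1_U-e^{-4m}\quad\text{a.e.},\tag{5}$$
*then $\mathbb P(X\in U)\le9e^{-2m}$.*

The procedure does not depend on $U$ or $V$, so both may involve the unknown minimizer.

The other change from [1] concerns subconvexity. There, the distortion caused by smoothing is multiplied by $L$ and charged as an additive error. We treat the distortion in Lemma II.3(e) as a displacement of the comparator. The displacement costs nothing while the comparator stays in the ball of Lemma III.2.

**Theorem V.3 (Achievability).** *If $(dLR/\epsilon)^C\le N\le e^{d/64}$ and $\lambda\le c\,\Phi_{K_{\min}}(\epsilon,N)$, then some algorithm with $N$ queries to a $\lambda$-oracle returns an $\epsilon$-optimal point with probability at least $1-\epsilon/(4LR)$. For these budgets,*
$$c\,\Phi_{K_{\min}}(\epsilon,N)\le\lambda^*(\epsilon,N)\le C\,\Phi_{K_{\max}}(\epsilon,N).$$

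When $d\ge(LR/\epsilon)^2\log N$, the second term of (4) dominates. The ratio of the spherical threshold to the Euclidean one, with all other parameters equal, is then $\Theta\big(\sqrt{1+KR^2\log(LR/\epsilon)}\big)$.

**Corollary V.4 (Regret).** *Let $3\le2nT\le e^{d/64}$, and consider any connected network.*

*(a) If $\lambda\ge C\,\Phi_{K_{\max}}(\epsilon,2nT)$, every algorithm has $\mathbb E\,\mathrm{Reg}_T\ge\epsilon T$ on some instance in which all agents have the same loss in all rounds.*

*(b) If $\lambda\le c\,\Phi_{K_{\min}}(\epsilon,2nT)$ and $T\ge(ndLR/\epsilon)^C$, some algorithm has $\mathbb E\,\mathrm{Reg}_T\le2\epsilon T$ for all time-invariant local losses and oracles.*

## VI. Conclusion

For a fixed loss on a spherical ball, both the noise threshold and the high-dimensional deterministic first-order complexity follow the Euclidean formulas with $R$ replaced by $R_K(\epsilon)$. The algorithms need only the curvature bounds of Assumption II.1. Our constants are large, so the gain is asymptotic, and we make no practical claim for the algorithms. The exact noise threshold for time-varying losses and for general convex domains is not settled here.

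## Appendix

From Appendix C onward, except in the proof of Theorem IV.1(b), we rescale so that $L=R=1$. Then $K_{\max}<\pi^2/16<0.62$. Write $\rho(\varepsilon)=R_{K_{\min}}(\varepsilon)$. On $(0,1]$,
$$\frac{\mathrm d\log(\varepsilon/\rho(\varepsilon))}{\mathrm d\log\varepsilon}\ge1-\frac{K_{\min}}2\ge\frac12,\tag{6}$$
so $\varepsilon/\rho(\varepsilon)$ is increasing and at most one. We also use the following identity, for functions $G>0$ and $W$ of one variable and $p>1$:
$$\frac{(G^pe^W)''}{G^pe^W}=p\frac{G''}G+W''-\frac{W'^2}{p-1}+p(p-1)\Big(\frac{G'}G+\frac{W'}{p-1}\Big)^2.\tag{7}$$

### A. Proof of Lemma II.3

Parts (a) and (b) are the Rauch and Hessian comparison theorems and the standard bound on the convexity radius [17].

For (c), the second variation formula identifies $r''$ with the index form of the normal Jacobi field $J$ with end values $X^\perp,Y^\perp$. Parametrize $[x,y]$ by arclength $\tau$. Integrating
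$$\big(k\tan(k\tau)\|J\|^2\big)'\ge k^2\|J\|^2-\|J'\|^2$$
gives the lower bound. Jacobi fields minimize the index form among fields with the same end values, so comparison with the parallel field gives the upper bound.

For (d), follow the radial geodesic from the projection out to $x$. Along it, $\mathrm{dist}^2(\cdot,y)$ is convex. Its initial derivative is nonnegative because $B(o,R')$ is convex and contains $y$.

For (e), let $P$ be parallel transport from $x$ to $q$. By (b), $\|P\,\mathrm{Log}_xy-\mathrm{Log}_qy\|\le\|u\|$. The Jacobi field $J(\tau)=d\mathrm{Exp}_x(\tau u)[\tau w]$ satisfies $\|J''\|\le k^2\|u\|^2\tau\|w\|$ by (a). Hence $\|J(1)-Pw\|\le k^2\|u\|^2\|w\|/6$, which is at most $\|u\|$ for $w=\mathrm{Log}_xy$. ∎

### B. Proof of Theorem III.1

Parametrize $\gamma$ by arclength on $[-l/2,l/2]$, and assume $\max_\gamma f=0$. For $a,b>0$, the function
$$W(t)=-b^{-1}\log\cos(\sqrt{ab}\,t)$$
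is nonnegative, vanishes at zero and solves $W''=a+bW'^2$. Choose
$$b=\frac1{p-1}-\frac{Kr_*^2}p,\qquad a=\frac{\pi^2}{bl^2}.$$
By (2), $b>0$ and $a<pK$. Moreover, $W(t)\to\infty$ as $|t|\to l/2$.

Write $r=\mathrm{dist}(x,\gamma(t))$ and $\Psi(x,t)=Lr_*^{1-p}r^pe^{W(t)}$. We claim that $f(x)\le\Psi(x,t)$ whenever $|t|<l/2$ and $r\le r_*$. The case $t=0$ is (3).

Suppose the claim fails. Since $f(x)\le Lr$, the inequality $f-\Psi\ge\eta>0$ forces $r\ge\eta/L$, and then bounds $W(t)$. It also forces $r<r_*$. Thus $f-\Psi$ attains a positive maximum at some $(x,t)$ with $0<r<r_*$ and $|t|<l/2$.

At this point, stationarity in $t$ gives $\partial_tr=-rW'/p$. Hence $Y=\gamma'(t)$ satisfies $\|Y^\perp\|^2=1-r^2W'^2/p^2$. Move $t$ at unit speed, and move $x$ along a geodesic with velocity $X$. Take $X^\perp$ to be the parallel transport of $Y^\perp$, and choose the remaining component of $X$ so that $r'/r=-W'/(p-1)$. By (7) and Lemma II.3(c),
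$$\frac{\Psi''}\Psi\le-pK+\frac{Kr_*^2}pW'^2+W''-\frac{W'^2}{p-1}=a-pK<0.$$
Since $f$ is convex along this motion, $f-\Psi$ is strictly convex near its maximum, a contradiction.

For sharpness, let $p>p_*$ on the sphere. Take $b=1/(p-1)$, and choose $a>pK$ with $ab<\pi^2/l^2$. Now $W$ is bounded on $[-l/2,l/2]$. Along any geodesic of $\mathcal X\times[-l/2,l/2]$, Lemma II.3(c) gives $pr''/r\ge-a\dot t^2$ while $r$ is small and positive. By (7), $r^pe^W$ is convex wherever $r$ is small.

Set $f_1(x)=\min_tr^pe^{W(t)}$. At a minimizing $t$, the distance $r$ is at most a fixed multiple of $\mathrm{dist}(x,\gamma)$. Hence $f_1$ is locally convex in a thin closed tube around $\gamma$. It vanishes on $\gamma$ and dominates $\mathrm{dist}(\cdot,\gamma)^p$.

Finally, $S(x)=\mathrm{dist}(x,\gamma(-l/2))+\mathrm{dist}(x,\gamma(l/2))-l$ is convex on $\mathcal X$ and positive off $\gamma$. For large $M$, the function $MS-1$ exceeds $f_1$ on the boundary of the tube. Use $\max\{f_1,MS-1\}$ inside the tube and $MS-1$ outside. ∎

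### C. Proof of Lemma III.2

Let $z$ be a minimizer, and write $l=\mathrm{dist}(x,z)\le2$, $K=K_{\min}$, $\rho=\rho(\varepsilon)$ and $\Lambda=\log(1/\varepsilon)$.

If $l\le40\rho$, take $j=0$ and obtain $y$ by moving $z$ toward $o$ by $\min\{|z|,\varepsilon/4\}$. Then $B(y,\varepsilon/4)\subset\mathcal X$, and $f\le f^*+\varepsilon/2$ on this ball. Also $\mathrm{dist}(x,y)\le41\rho$, because $\varepsilon\le\rho$.

Otherwise, choose $j\ge1$ with $40\cdot2^{j-1}<l/\rho\le40\cdot2^j$. Since $l\le2$, we have $K\Lambda\ge1$, and so $Kl^2\Lambda\ge\frac12(l/\rho)^2$.

Let $\gamma$ be the part of $[z,x]$ between distances $l/4$ and $l/2$ from $z$, and let $y$ be its midpoint. On $\gamma$, convexity gives $f\le f^*+\varepsilon/2$. The Hessian of $|\cdot|^2$ is at least $\pi/2>1$. Therefore, at distance $t$ along $[z,x]$,
$$1-|\cdot|\ge\tfrac12(1-|\cdot|^2)\ge t(l-t)/4.$$
On $\gamma$ this is at least $3l^2/64$, so we may take $r_*=l^2/32\le1/8$.

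Define $p$ by $1-1/p=\sigma:=Kl^2/160$. Condition (2), for the length $l/4$, reads $10-K^2l^2r_*^2/16>\pi^2$, which holds. Also $4r_*\ge200\rho^2\ge200/(1+\Lambda)\ge\sqrt\varepsilon$. By Theorem III.1, $f\le f^*+\frac34\varepsilon$ on $B(y,r)$, where
$$r=r_*\Big(\frac\varepsilon{4r_*}\Big)^{1/p}=\frac\varepsilon4\Big(\frac{4r_*}\varepsilon\Big)^\sigma\le r_*.$$
Finally,
$$\log\frac{4r}\varepsilon\ge\frac{\sigma\Lambda}2\ge\frac{(l/\rho)^2}{640}\ge\frac52\,4^{j-1}\ge j\log8,$$
so $r\ge r_j$. ∎

### D. Proof of Theorem IV.1

*(a)* We show by induction that $f(\bar x)\le f^*+\varepsilon$ at the start of each stage. This holds for $\bar x=o$ and $\varepsilon=1$.

Take $j$ and $y$ from Lemma III.2, so that $|y|\le1-r_j$. Consider an iterate $x$ of run $j$ with $f(x)>f^*+\frac34\varepsilon$, and put $\hat g=g/\|g\|$. By Lemma II.3(a), $\mathrm{Exp}_x(\mathrm{Log}_xy+r_j\hat g)$ lies in $B(y,r_j)$. The subgradient inequality at this point gives $\langle\hat g,\mathrm{Log}_xy\rangle\le-r_j$. By Lemma II.3(a) and (d), the next iterate satisfies
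$$\mathrm{dist}^2(x^+,y)\le\|r_j\hat g+\mathrm{Log}_xy\|^2\le\mathrm{dist}^2(x,y)-r_j^2.$$
This can happen at most $(\rho_j/r_j)^2$ times in a row from the start of the run. Some queried point therefore has value at most $f^*+\frac34\varepsilon$, completing the induction.

We have $(\rho_j/r_j)^2=164^2\,16^{-j}(\rho(\varepsilon)/\varepsilon)^2$, and there are at most $1+\log(1/\varepsilon)$ indices. A stage thus costs at most $C(\rho(\varepsilon)/\varepsilon)^2$ queries. By (6), this is at most $C(\rho(\epsilon)/\epsilon)^2\,\epsilon/\varepsilon$. Summing over the stages proves (a).

*(b)* Rescale so that $L=K=1$, and view the sphere in $\mathbb R^{d+1}$ with $o=e_0$. Set
$$p=1+\frac1{\log(R/\epsilon)},\qquad \ell=\frac{R_1(\epsilon)}4,\qquad a=\frac\ell{4\sqrt{N+1}}\ge60\epsilon.$$
Fix $2a\ge a_1>\dots>a_{N+1}\ge a$. For distinct indices $i_j\ge1$ and signs $s_j$, define
$$G(x)=\max\Big\{0,\max_{j\le N+1}(s_jx_{i_j}+a_jx_0)\Big\},\qquad H=R(G/R)^pe^{2|x|^2}.$$

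Along a unit-speed geodesic, each linear piece of $G$ satisfies $G''=-G$. On $B(o,\ell)$, the function $W=2|x|^2$ has $W''\ge3$ and $W'^2\le16\ell^2\le p-1$. Since $p\le2$, identity (7) shows that $H$ is convex on $B(o,\ell)$. On this ball, $G\le3\ell/2$, $H\le2\ell$, and $H$ is $10$-Lipschitz.

Let $f=\max\{H/10,|x|-\ell/2\}$ on $B(o,\ell)$ and $f=|x|-\ell/2$ elsewhere. The second branch dominates for $|x|\ge0.7\ell$, so $f$ is convex and $1$-Lipschitz on $\mathcal X$. The point $z$ proportional to $e_0-\sum_ja_js_je_{i_j}$ has $\tan|z|\le\ell/2$ and $f(z)=0$.

We now use the resisting oracle of [4], counting the output as query $N+1$. At query $j$, choose $i_j$ to maximize $|x_i|$ among unused indices, and let $s_j$ be the sign of that coordinate. All later pieces are strictly smaller than piece $j$ near the query. Thus the value and the minimum-norm subgradient are already determined.

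At every query, $G\ge ax_0\ge a/2\ge\epsilon$, so $(G/R)^{p-1}\ge1/e$. Therefore $f\ge\min\{a/(20e),\ell/2\}>\epsilon$ at every query. ∎

### E. Proof of Theorem V.1

Write $\kappa=K_{\max}$, and set
$$p=1+\frac1{\log(1/\epsilon)},\quad\ell=\frac{R_\kappa(\epsilon)}4,\quad\alpha=\frac{8\epsilon}\ell,\quad\vartheta=4\sqrt{\frac{\log N}d},\quad s=2(\alpha+\vartheta)\ell.$$
Then $16\kappa\ell^2\le p-1$, $\alpha\le0.1$ and $\vartheta\le1/2$. For a unit vector $v\in T_o\mathcal M$, let $r=\mathrm{dist}(x,\mathrm{Exp}_o(tv))$, and define
$$A_v(x)=\min_{0\le t\le\ell}(r+\vartheta t)^pe^{4\kappa t^2},\qquad B_v(x)=\alpha\min_{0\le t\le\ell}\Big(2r-t+\frac{t^2}{2\ell}\Big),$$
$$f_v=\tfrac12\max\{A_v-s,\ B_v\}.$$

*Convexity.* We have $r\le5/4$ and $\sqrt\kappa\,r<1$. Along any geodesic of $\mathcal X\times[0,\ell]$, Lemma II.3(c) gives $r''\ge-2\kappa r\dot t^2$ wherever $r>0$. For $G=r+\vartheta t$ and $W=4\kappa t^2$, the right side of (7) is therefore at least
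$$\Big(-4\kappa+8\kappa-\frac{64\kappa^2\ell^2}{p-1}\Big)\dot t^2\ge0.$$
The expression minimized in $B_v$ has second derivative at least $(1/\ell-4\kappa r)\dot t^2\ge0$.

An isolated zero of $r$ is a minimum of $r$, so it can only create a convex kink. If $r$ vanishes identically, the same bounds hold with $r''=0$. Both expressions are thus jointly convex, and minimization over $t$ preserves convexity.

Both $A_v$ and $B_v$ are $2$-Lipschitz, so $f_v$ is an admissible loss. At $z=\mathrm{Exp}_o(\ell v)$, the choice $t=\ell$ gives $A_v(z)\le2\vartheta\ell$ and $B_v(z)\le-\alpha\ell/2$. Hence $f_v^*\le-2\epsilon$.

*Behavior at a fixed point.* Call $x$ *visible* if $\langle\mathrm{Log}_ox,v\rangle\le\vartheta|x|$. For visible $x$, the convex function of $t$ minimized in $A_v$ has nonnegative derivative at zero, so $A_v(x)=|x|^p$. By Lemma II.3(a),
$$r\ge0.9\,\|\mathrm{Log}_ox-tv\|\ge0.9\,t\sqrt{1-\vartheta^2}\ge t/2.$$
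Thus $B_v(x)\ge0$, and so $f_v(x)\ge0$.

Let $v$ be uniform, and let $M(x)$ be the lower median of $B_v(x)$. Define $f_0(x)=\frac12\max\{|x|^p-s,M(x)\}$. Taking $t=0$ shows that $B_v(x)$ and $M(x)$ are at most $2\alpha|x|$.

If $|x|\ge6s$, then $|x|\ge\epsilon$, and
$$|x|^p-s\ge(1/e-1/6)|x|\ge2\alpha|x|.$$
So $f_v(x)=f_0(x)$ whenever such a point is visible.

If $|x|<6s$, then $r\ge t-|x|$ shows that the minimum in $B_v$ is attained at some $t\le4|x|\le24s$. The map $v\mapsto\mathrm{Exp}_o(tv)$ is $t$-Lipschitz, so $B_v(x)$ is $48\alpha s$-Lipschitz in $v$.

By Lévy's inequality [18], a $1$-Lipschitz function on the unit sphere of $\mathbb R^d$ exceeds its median by more than $\vartheta$ with probability at most $e^{-(d-2)\vartheta^2/2}\le N^{-4}$. Apply this once for visibility and twice for $B_v(x)$. For each fixed $x$, with probability at least $1-3N^{-4}$,
$$f_v(x)\ge f_v^*+2\epsilon\quad\text{and}\quad|f_v(x)-f_0(x)|\le\lambda_0:=24\alpha s\vartheta.\tag{8}$$
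Here $\lambda_0=384\epsilon(\vartheta^2+8\epsilon\vartheta/\ell)\le C\,\Phi_\kappa(\epsilon,N)$.

*The oracle.* Let $\tilde f_v=f_0$ wherever $|f_v-f_0|\le\lambda_0$, and $\tilde f_v=f_v$ elsewhere. Fix the algorithm's randomness and run it on $f_0$. With probability at least $1-3(N+1)N^{-4}\ge2/3$ over $v$, all queries and the output satisfy (8). On that event, the run on $\tilde f_v$ is identical, and each of these points has excess loss at least $2\epsilon$. By averaging, for some fixed $v$ this occurs with probability at least $2/3$ over the algorithm's randomness. ∎

### F. Proof of Lemma V.2

Let $h=ce^{-m}\le c/d$. Write $B_s(x)=B(x,s)\cap\Omega$, and let $\omega_d$ be the volume of the Euclidean unit ball. For $s\le h$,
$$\tfrac18\omega_ds^d\le\mathrm{vol}\,B_s(x)\le\omega_ds^d.\tag{9}$$
Indeed, the Jacobian of $\mathrm{Exp}_x$ lies in $[1/2,1]$ at this scale. If $|x|\le1/2$, the whole ball lies in $\Omega$. Otherwise, Lemma II.3(a) shows that $\mathrm{Exp}_xu\in\Omega$ whenever $\|u\|\le s$ and the angle between $u$ and $\mathrm{Log}_xo$ has cosine at least $s$. This covers at least a quarter of all directions.

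*The chain.* Add the same constant to $E$ and $\tilde E$ so that $\tilde w=e^{-\tilde E}$ is a probability density. Set $w=e^{-E}$ and $Z=\omega_dh^d$. Start from a uniform point $X_0$. From $x$, with probability $\mathrm{vol}\,B_h(x)/(2Z)$, propose a uniform $y\in B_h(x)$ and accept it with probability $\min\{1,\tilde w(y)/\tilde w(x)\}$. Otherwise stay at $x$. Return $X_j$ for $j$ uniform in $\{0,\dots,J-1\}$.

*Entropy dissipation.* The kernel $P$ of this chain is reversible for $\tilde w$, and $P(x,\{x\})\ge1/2$. Let $\phi_j^2\tilde w$ be the density of $X_j$, with $\phi_j\ge0$, so that $\phi_{j+1}^2=P\phi_j^2$. Put $H_j=\int\phi_j^2\log(\phi_j^2)\,\tilde w$. Then $H_j\ge0$ and $H_0\le\sup\tilde E-\inf\tilde E\le4e^m$.

The inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ and the holding probability give
$$H_j-H_{j+1}\ge\int\mathrm{Var}_{P(x,\cdot)}(\phi_j)\,\tilde w(x)\,dx\ge\frac12\iint(\phi_j(y)-\phi_j(x))^2P(x,dy)\,\tilde w(x)\,dx.$$
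Define
$$q_j(x)^2=\frac1Z\int_{B_h(x)}(\phi_j(y)-\phi_j(x))^2dy,\qquad Q_j=\int q_j^2\,w.$$
On $B_h(x)$ we have $\min\{\tilde w(x),\tilde w(y)\}\ge e^{-m-1}w(x)$. Hence $Q_j\le4e^{m+1}(H_j-H_{j+1})$, and
$$\sum_{j<J}Q_j\le Ce^{2m}.\tag{10}$$

*Mollification.* Fix $j$ and drop the index. Let
$$k(x,y)=\big(1-\mathrm{dist}(x,y)/h\big)_+,\quad Z_1(x)=\int_\Omega k(x,y)\,dy,\quad\psi(x)=\frac1{Z_1(x)}\int_\Omega k(x,y)\phi(y)\,dy.$$
By (9), $Z_1(x)=h^{-1}\int_0^h\mathrm{vol}\,B_s(x)\,ds\ge Z/(8(d+1))$. Since $\phi$ is bounded, $\psi$ is Lipschitz, and
$$\nabla\psi(x)=\frac1{Z_1(x)}\int_\Omega\nabla_xk(x,y)\,(\phi(y)-\psi(x))\,dy.$$
Cauchy–Schwarz gives $|\psi-\phi|\le Cd\,q$ and $\|\nabla\psi\|\le Cd^2q/h$. With norms in $L^2(w)$, it follows that
$$\|\phi\|_w^2\le e^m,\qquad\|\psi-\phi\|_w^2+\|\nabla\psi\|_w^2\le Ce^{6m}Q.$$

*Integration by parts.* The boundary condition gives $\int\operatorname{div}(\psi^2wV)\le0$. By (5),
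$$\int_U\psi^2w\le e^{-4m}\|\psi\|_w^2+4\|\psi\|_w\|\nabla\psi\|_w\le2e^{-4m}\|\psi\|_w^2+4e^{4m}\|\nabla\psi\|_w^2.$$
Consequently,
$$\mathbb P(X_j\in U)\le2e^m\Big(\int_U\psi^2w+\|\psi-\phi\|_w^2\Big)\le8e^{-2m}+Ce^{11m}Q_j.$$
Average over $j$, use (10), and take $J=\lceil Ce^{15m}\rceil$. ∎

### G. Proof of Theorem V.3

Let $m=(\log N)/17$ and $\theta=\sqrt{m/d}\le1$. By the lower bound on $N$, we may assume that $e^m$ exceeds any fixed power of $d/\epsilon$. The hypothesis on the noise becomes
$$\lambda\le c_1\big(\epsilon\theta^2+\epsilon^2\theta/\rho(\epsilon)\big),$$
where $c_1$ is as small a universal constant as we need.

**Case 1: $\epsilon/\rho(\epsilon)\le1000\,\theta$.** Apply Lemma V.2 on $\mathcal X$ with $E=\beta f$, $\tilde E=\beta\tilde f$ and $\beta=10d/\epsilon$. This is allowed, since $\beta\lambda\le10010\,c_1m\le m$.

Let $z$ be a minimizer, and define
$$q=\tfrac\beta2(f-f^*)-d,\qquad\chi=\min\{1,e^{q-4m}\},\qquad V(x)=\chi(x)\,\mathrm{Log}_xz.$$
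This field points into $\mathcal X$. We have $\operatorname{div}\mathrm{Log}_xz\ge-d$ and $-\langle\nabla f,\mathrm{Log}_xz\rangle\ge f-f^*$. Also, $\nabla\log\chi$ equals $0$ or $\frac\beta2\nabla f$ almost everywhere. Therefore
$$\operatorname{div}V-\langle\nabla E,V\rangle\ge\chi q\ge\mathbf 1_{\{q\ge4m\}}-e^{-4m}.$$
With probability at least $1-9e^{-2m}$, the output satisfies $f-f^*\le2(d+4m)/\beta\le\epsilon$.

**Case 2: $\epsilon/\rho(\epsilon)>1000\,\theta$.** We keep the stages $\varepsilon$ and indices $j$ of Algorithm 1, and replace its inner loop. Set
$$\omega=\frac\varepsilon{164\rho(\varepsilon)},\qquad r=\omega\rho_j=\frac{2^j\varepsilon}4\le r_j,\qquad\delta=\frac r4,\qquad\beta=\frac{1280\,d\theta}{\omega\varepsilon}.$$
By (6), we have $6\theta\le\omega\le1$ and $\lambda\le\theta\omega\varepsilon/1280$. Thus $\beta\lambda\le m$ and $\beta\le214d/\epsilon\le e^m$.

Let $\Pi$ be the projection onto $B(o,1-r)$. Start from $x=\Pi\bar x$ and repeat the following $d^2$ times.

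1. On the Euclidean unit ball of $T_x\mathcal M$, let $h(u)=f(\mathrm{Exp}_x(\delta u))$. Draw $u$ by Lemma V.2 with $E=\beta h$, using the oracle values for $\tilde E$.
2. Query $x$ and $\mathrm{Exp}_x(\delta u)$, and set $x\leftarrow\Pi\,\mathrm{Exp}_x(r\theta u)$.

All queries are feasible. At the end of the stage, let $\bar x$ be the queried point with the smallest observed value.

*Progress of one iteration.* Assume $f(\bar x)\le f^*+\varepsilon$ at the start of the stage. Take $j,y$ from Lemma III.2, and put $F=f^*+\frac34\varepsilon$. Consider an iterate of run $j$ with $f(x)>F$ and $l:=\mathrm{dist}(x,y)\le\rho_j$. Then $l>r$. Define
$$v=\mathrm{Log}_xy/l,\qquad t=\langle u,v\rangle,\qquad Y(u)=v-t_+u.$$
The field $Y$ has norm at most one and divergence $-(d+1)t_+$. On the unit sphere, $\langle Y,u\rangle=t-t_+\le0$.

Let $q=\mathrm{Exp}_x(\delta u)$ and $\xi=d\mathrm{Exp}_x(\delta u)[lY]$. If $t\le3\theta$, Lemma II.3(a) and (e) give
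$$\|\xi-\mathrm{Log}_qy\|\le2\delta+3\theta l\le r.$$
Hence $\mathrm{Exp}_q\xi\in B(y,r)$, where $f\le F$. Convexity gives
$$\langle\nabla h,Y\rangle=\frac\delta l\langle\nabla f(q),\xi\rangle\le\frac\delta l(F-h)\quad\text{a.e. on }\{t\le3\theta\}.\tag{11}$$

Take $V=\chi Y$, where
$$\chi=\exp\Big(-3d\theta\,(t-\theta)_+-\tfrac\beta2\,(F+\varepsilon/8-h)_+\Big).$$
Almost everywhere, with $\sigma(u)\in\{\frac12,1\}$,
$$\operatorname{div}V-\langle\nabla E,V\rangle=\chi\Big[-(d+1)t_+-3d\theta\,\mathbf 1_{\{t>\theta\}}(1-t^2)-\sigma\beta\langle\nabla h,Y\rangle\Big].$$

Suppose $t\le3\theta$ and $h\ge F+\varepsilon/16$. Since $\delta/l\ge\omega/4$, inequality (11) bounds the bracket below by
$$-6d\theta-3d\theta+\beta\omega\varepsilon/128=d\theta\ge1.$$
At every other point, $\chi\le\max\{e^{-6d\theta^2},e^{-\beta\varepsilon/32}\}\le e^{-6m}$, and the bracket has absolute value at most $5d+\beta\le e^{2m}$. Thus (5) holds for $U=\{t\le\theta,\ h\ge F+\varepsilon/8\}$, on which $\chi=1$.

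Except with probability $9e^{-2m}$, the sampled $u$ therefore has $h(u)<f^*+\frac78\varepsilon$ or $t>\theta$. In the latter case, Lemma II.3(a) and (d) give
$$\mathrm{dist}^2(x^+,y)\le l^2-2rl\theta^2+r^2\theta^2\le l^2-r^2\theta^2.$$

*Completion.* At most $\rho_j^2/(r\theta)^2=(\omega\theta)^{-2}<d^2$ such decreases can occur in a row. Unless a call to Lemma V.2 fails, run $j$ therefore queries a point of value at most $f^*+\frac78\varepsilon$. The point selected at the end of the stage then has excess at most $\frac78\varepsilon+2\lambda\le0.9\varepsilon$, as the next stage requires.

There are at most $Cd^2\log^2(1/\epsilon)\le e^m$ calls in total. In both cases, the failure probability is at most $9e^{-m}\le\epsilon/4$, and the number of queries is at most $Ce^{16m}\le N$. ∎

### H. Proof of Corollary V.4

*(a)* Give every agent the loss and oracle of Appendix E, with $N=2nT$. The whole network is then a single algorithm with $N$ queries. For some $v$, with probability at least $2/3$, every query has excess at least $2\epsilon$. The regret is nonnegative for a fixed loss, so its expectation is at least $4\epsilon T/3$.

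*(b)* The average of the local oracles is a $\lambda$-oracle for the average loss. One agent runs the algorithm of Theorem V.3 with $N=\lfloor\sqrt T\rfloor$, for which $\log N\ge c\log(2nT)$. Broadcasting a query and collecting the values takes at most $2n$ rounds. Afterward, all agents play the output.

Exploration costs at most $4n(N+1)LR\le\epsilon T/2$. Each remaining round costs at most $\epsilon+2LR\cdot\epsilon/(4LR)=3\epsilon/2$ in expectation. ∎
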